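# Generic infinite products for lower semicontinuous convex functions with bounded sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, convex and lower semicontinuous function with bounded sublevel sets, defined on a closed convex subset of a Banach space. We study uniformly equicontinuous sequences of self-mappings which do not increase $f$. For a generic such sequence, all random products approach each set $\{f\le c\}$ with $c>\inf(f)$, uniformly on sublevel sets. No continuity of $f$, no minimizer and no well-posedness are needed. For bounded functions on bounded sets, we also determine exactly when the generic convergence theorems of Reich and Zaslavski hold, and give conditions under which the exceptional set is, or is not, $\sigma$-porous.

*2020 Mathematics Subject Classification.* 49M99, 54E35, 54E52, 90C25.

*Key words and phrases.* Baire category, convex function, infinite product, Lyapunov function, porous set, well-posedness.

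## 1. Introduction

A mapping which does not increase a convex function can be regarded as one step of a minimization method. Gabour, Reich and Zaslavski [2], [3], [4] showed that a typical method of this kind succeeds when the function is uniformly continuous. Continuous functions were treated in [5]. Accounts of this theory, which includes porosity results for Lipschitz functions, can be found in [7] and [8, Chapter 4]. The work closest to ours is [6], where the function is lower semicontinuous, but must have a well-posed minimum at a point of continuity. We know of no earlier result for lower semicontinuous functions which dispenses with these requirements. Here we remove them, and then identify the conclusions for which each of them is necessary.

Let $K$ be a nonempty, closed and convex subset of a Banach space $(X,\|\cdot\|)$. Throughout the paper, $f:K\to R^1\cup\{\infty\}$ is convex, lower semicontinuous and not identically $\infty$, and the sets
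$$S(c)=\{x\in K:\ f(x)\le c\},\qquad c\in R^1,$$
are bounded. Since $f$ has a continuous affine minorant, it is bounded from below, and we normalize it so that $\inf(f)=0$. The set $S(0)$ of minimizers may be empty. We speak of the *bounded case* when both $K$ and $f$ are bounded. We write $d(x,S)$ for the distance from $x$ to a set $S$.

We use the spaces of [6]. Let $\mathfrak A$ consist of the uniformly continuous mappings $A:K\to K$ with $f(Ax)\le f(x)$ for all $x\in K$, and let $\mathfrak M$ consist of the sequences $\mathbf A=\{A_t\}_{t=1}^\infty$ in $\mathfrak A$. Put
$$\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|,\qquad \rho_s(\mathbf A,\mathbf B)=\sup_{t\ge1}\rho(A_t,B_t).$$
These distances may be infinite if $K$ is unbounded, in which case truncation at $1$ turns them into metrics. The *strong* topology $\tau_s$ of $\mathfrak M$ is induced by $\rho_s$, and the *weak* topology $\tau_w$ is the product topology. The uniformly equicontinuous sequences form a closed subspace $\mathfrak M_u$ of $(\mathfrak M,\rho_s)$. We identify $\mathfrak A$ with the constant sequences. As $f$ is lower semicontinuous, all these spaces are completely metrizable. A property is *generic* if it holds on a countable intersection of open dense sets.

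Suppose for the moment that we are in the bounded case and that a minimizer $x_*$ is given. A sequence $\mathbf A$ is *convergent* if $A_T\cdots A_1x\to x_*$ uniformly in $x\in K$. It is *strictly convergent* if $A_{r(T)}\cdots A_{r(1)}x\to x_*$ uniformly in $x\in K$ and in the mapping $r:\mathbb N\to\mathbb N$. Theorems 1.3–1.5 of [6] state that a generic element of $\mathfrak M$ is convergent, and that a generic element of $\mathfrak M_u$ or $\mathfrak A$ is strictly convergent, provided that

(i) $f$ is continuous at $x_*$;

(ii) $f(x_j)\to0$ implies $x_j\to x_*$.

In the general setting, we measure progress by the classical Pasch–Hausdorff envelope
$$g(x)=\inf\{f(y)+\|x-y\|:\ y\in K\},\qquad x\in K.$$
This function is convex and $1$-Lipschitz, and its zero set is $S(0)$. Moreover,
$$g(x_j)\to0\iff \|x_j-y_j\|\to0\ \text{ for some } \{y_j\}\subset K\text{ with } f(y_j)\to0. \tag{1.1}$$
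An equivalent condition is that $d(x_j,S(c))\to0$ for every $c>0$.

Points $x_0,\dots,x_T\in K$ form a *$\delta$-trajectory* of $\mathbf A$ if there are indices $r(1),\dots,r(T)$ such that
$$\|x_k-A_{r(k)}x_{k-1}\|\le\delta,\qquad k=1,\dots,T.$$
We call $\mathbf A$ *stably minimizing* if for all $m,\epsilon>0$ there are $n\in\mathbb N$ and $\delta>0$ such that $g(x_T)\le\epsilon$ for every $\delta$-trajectory $x_0,\dots,x_T$ of $\mathbf A$ which lies in $S(m)$ and has $T\ge n$. This estimate then applies, on $S(m)$, to the random products of every sequence within distance $\delta$ of $\mathbf A$.

Our main result requires only the standing assumptions.

**Theorem 1.1.** *Let $Y$ be $\mathfrak M_u$ or $\mathfrak A$. The stably minimizing elements of $Y$ form a countable intersection of open dense subsets of $Y$.*

Since $g$ is weakly lower semicontinuous, all weak cluster points of $\{A_{r(T)}\cdots A_{r(1)}x\}_{T=1}^\infty$ are minimizers whenever $\mathbf A$ is stably minimizing and $f(x)<\infty$. If $X$ is reflexive and the minimizer is unique, these products converge weakly to it.

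To state the next results, we introduce two conditions.

(C) For each $m>0$, if $\{x_j\}\subset S(m)$ and $g(x_j)\to0$, then $f(x_j)\to0$.

(W) $S(0)\ne\emptyset$, and $f(x_j)\to0$ implies $d(x_j,S(0))\to0$.

By (1.1), condition (C) holds if $f$ is uniformly continuous, and also if (i) and (ii) hold. Condition (W) is a familiar form of well-posedness (cf. [1]). It reduces to (ii) when $S(0)=\{x_*\}$.

**Theorem 1.2.** *There is a countable intersection $\mathcal F$ of $\tau_w$-open, $\tau_s$-dense subsets of $\mathfrak M$ with the following property. For each $\mathbf A\in\mathcal F$ there is a set $J\subset\mathbb N$ of upper density one such that*
$$g(A_T\cdots A_1x)\to0\quad\text{as } T\to\infty,\ T\in J,$$
*uniformly on each $S(m)$. If (C) holds, then $f(A_T\cdots A_1x)\to0$ along all natural numbers $T$, uniformly on each $S(m)$.*

The following two theorems show that (i) is superfluous in Theorems 1.4 and 1.5 of [6], but indispensable in Theorem 1.3 of [6].

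**Theorem 1.3.** (a) *If (W) holds and $\mathbf A$ is stably minimizing, then for each $m>0$,*
$$d(A_{r(T)}\cdots A_{r(1)}x,S(0))\to0$$
*uniformly in $r$ and in $x\in S(m)$.*

(b) *If (W) fails, then there are $A\in\mathfrak A$, $y\in S(1)$ and $\theta>0$ such that, for each $\mathbf B\in\mathfrak M$ with $\sup_t\rho(B_t,A)\le\theta$, the points $B_T\cdots B_1y$, $T\ge1$, are at distance greater than $\theta$ from each other and from every minimizer.*

(c) *In the bounded case, with a given minimizer $x_*$, a generic element of $\mathfrak M_u$ (or of $\mathfrak A$) is strictly convergent if and only if (ii) holds.*

**Theorem 1.4.** *Consider the bounded case with a given minimizer $x_*$, and let $\tau$ be $\tau_w$ or $\tau_s$. A generic element of $(\mathfrak M,\tau)$ is convergent if and only if both (i) and (ii) hold.*

Finally, we examine the size of the exceptional set. Call a subset $E$ of a metric space *uniformly nowhere dense* if for each $\beta>0$ there is $s>0$ such that every closed ball of radius $\beta$ contains a closed ball of radius $s$ which misses $E$. The set is *porous* if, for some $\alpha>0$, one can take $s=\alpha\beta$ for all small $\beta$. A countable union of porous sets is *$\sigma$-porous*.

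**Theorem 1.5.** *In the bounded case, assume that (ii) holds and (i) fails, so that $L=\limsup_{x\to x_*}f(x)>0$.*

(a) *A generic $A\in\mathfrak A$ satisfies $\sup_{x\in K}f(A^nx)\ge L$ for every $n$.*

(b) *The set of nonconvergent elements of $\mathfrak A$ is not a countable union of uniformly nowhere dense sets. In particular, it is not $\sigma$-porous.*

Thus in Theorem 1.1 one can replace neither $g$ by $f$, nor category by porosity. Both replacements become possible for convex bodies under (C), even without equicontinuity.

**Theorem 1.6.** *In the bounded case, assume that $K$ has nonempty interior and that (C) holds. Let $Y$ be $\mathfrak M$, $\mathfrak M_u$ or $\mathfrak A$, with the metric $\rho_s$. For all $\mathbf A$ outside a $\sigma$-porous subset of $Y$,*
$$f(A_{r(T)}\cdots A_{r(1)}x)\to0$$
*uniformly in $r$ and in $x\in K$. If (ii) also holds, these sequences are strictly convergent.*

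The proofs in [6] replace $A_t$ by $(1-\gamma)A_t+\gamma x_*$, and we borrow this averaging device. In place of $x_*$ we use a mapping $P\in\mathfrak A$ whose range is close to a low sublevel set $S(c)$. The difficulty is that $f$ may be large on this range, while the Lipschitz constant of $P$ may blow up as the range approaches $S(c)$. We overcome it by comparing trajectories with those of the mappings $(1-\gamma)A_t+\gamma w$, $w\in S(c)$, whose moduli of continuity do not involve $P$.

Section 2 carries out this construction. Theorems 1.1–1.3 are proved in Section 3, and Theorems 1.4–1.6 in Section 4. The examples in Section 5 show that the boundedness of the sublevel sets in Theorem 1.1, and the interior point in Theorem 1.6, cannot be omitted.

## 2. Auxiliary results

The first lemma is a version of Lemmas 2.1 and 2.2 of [6].

**Lemma 2.1.** *Let $\mathcal E$ be a uniformly equicontinuous family of self-mappings of $K$, let $n\in\mathbb N$ and let $\epsilon>0$. There is $\delta>0$ such that, if $E_1,\dots,E_n\in\mathcal E$ and the points $x_k,y_k\in K$ satisfy*
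$$\|x_0-y_0\|\le\delta,\qquad \|x_k-E_kx_{k-1}\|\le\delta,\qquad y_k=E_ky_{k-1}\quad(1\le k\le n),$$
*then $\|x_k-y_k\|\le\epsilon$ for $k=0,\dots,n$.*

**Proof.** Put $\epsilon_n=\epsilon$. For $k=n,\dots,1$, choose $\epsilon_{k-1}\in(0,\epsilon_k]$ so that $\|Ex-Ey\|\le\epsilon_k/2$ whenever $E\in\mathcal E$ and $\|x-y\|\le\epsilon_{k-1}$. With $\delta=\epsilon_0/2$, induction gives $\|x_k-y_k\|\le\epsilon_k$. □

In particular, $\mathbf B\mapsto B_T\cdots B_1$ is continuous from $(\mathfrak M,\tau_w)$ to $\mathfrak A$ for each $T$.

We will also use an elementary estimate. If $z\in X$, and $\phi:K\to[0,1]$ is Lipschitz and vanishes outside a bounded set, then $x\mapsto\phi(x)(x-z)$ is Lipschitz with constant at most
$$1+\operatorname{Lip}(\phi)\sup\{\|x-z\|:\ \phi(x)>0\}. \tag{2.1}$$

**Lemma 2.2.** *Let $c,\delta>0$ and $z\in S(c)$. Define $P=P_{c,z,\delta}$ by*
$$Px=(1-\psi(x))x+\psi(x)z,\qquad \psi(x)=\min\{1,\ d(x,S(c))/\delta\}.$$
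*Then $P$ is a Lipschitz element of $\mathfrak A$, $Px=z$ whenever $d(x,S(c))\ge\delta$, and $d(Px,S(c))\le\delta$ for all $x\in K$.*

**Proof.** Since $Px-z=(1-\psi(x))(x-z)$, the mapping is Lipschitz by (2.1). If $x\in S(c)$, then $Px=x$. Otherwise $f(z)\le c<f(x)$, and convexity gives $f(Px)\le f(x)$. If $d(x,S(c))\ge\delta$, then $\psi(x)=1$ and $Px=z$. Finally, the convexity of $d(\cdot,S(c))$ yields
$$d(Px,S(c))\le(1-\psi(x))\,d(x,S(c))\le\delta. \qquad\square$$

**Lemma 2.3.** *Let $m\ge1$, $\epsilon\in(0,1]$ and $\eta>0$. There is $n\in\mathbb N$ with the following property. Suppose that $\mathbf A\in\mathfrak M$, $I\subset\mathbb N$, and $\{A_t:t\in I\}$ is uniformly equicontinuous. Then there are $\delta>0$ and $\mathbf B\in\mathfrak M$ such that $\rho_s(\mathbf A,\mathbf B)\le\eta$ and*
$$g(x_n)\le\epsilon$$
*for every $\delta$-trajectory $x_0,\dots,x_n$ of $\mathbf B$ which lies in $S(m)$ and uses only indices from $I$. If $\mathbf A$ belongs to $\mathfrak M_u$ or to $\mathfrak A$, then so does $\mathbf B$.*

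**Proof.** Put
$$c=\frac\epsilon4,\qquad D=\operatorname{diam}S(m)+2,\qquad \gamma=\min\Big\{\frac12,\frac\eta D\Big\}.$$
Fix $z\in S(c)$ and choose $n$ with $(1-\gamma)^nm\le c$. These choices do not depend on $\mathbf A$ or $I$.

The family $\mathcal E$ of all mappings
$$x\mapsto(1-\gamma)A_tx+\gamma w,\qquad t\in I,\ w\in S(c),$$
is uniformly equicontinuous. Choose $\delta\in(0,1]$ so that $3\delta$ has the property in Lemma 2.1 for $\mathcal E$, $n$ and $\epsilon/2$. Having fixed $\delta$, let $P=P_{c,z,\delta}$ and $\chi(y)=\max\{0,1-d(y,S(m))\}$, and define
$$B_tx=A_tx+\gamma\chi(A_tx)(Px-A_tx),\qquad x\in K,\ t\ge1.$$

The point $B_tx$ is a convex combination of $A_tx$ and $Px$. Hence $B_tx\in K$ and $f(B_tx)\le f(x)$. Since $P$ is bounded and Lipschitz, (2.1) provides a constant $\Lambda$, independent of $t$, such that
$$\|B_tx-B_ty\|\le\Lambda(\|A_tx-A_ty\|+\|x-y\|).$$
Thus $\mathbf B\in\mathfrak M$, and the last assertion of the lemma holds. If $\chi(A_tx)>0$, then $A_tx$ and $Px$ are both within distance $1$ of $S(m)$. Therefore $\rho_s(\mathbf A,\mathbf B)\le\gamma D\le\eta$.

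Let $x_0,\dots,x_n\in S(m)$ be a $\delta$-trajectory of $\mathbf B$ with indices $r(k)\in I$. As $A_{r(k)}x_{k-1}\in S(m)$, we have
$$B_{r(k)}x_{k-1}=(1-\gamma)A_{r(k)}x_{k-1}+\gamma Px_{k-1}.$$
By Lemma 2.2, there is $w_k\in S(c)$ with $\|Px_{k-1}-w_k\|\le2\delta$. The mapping $E_k=(1-\gamma)A_{r(k)}+\gamma w_k$ belongs to $\mathcal E$ and satisfies $\|x_k-E_kx_{k-1}\|\le3\delta$. Put $y_0=x_0$ and $y_k=E_ky_{k-1}$. By the choice of $\delta$,
$$\|x_n-y_n\|\le\epsilon/2.$$
Convexity gives $f(y_k)\le(1-\gamma)f(y_{k-1})+\gamma c$, and so
$$f(y_n)\le(1-\gamma)^nm+c\le\epsilon/2.$$
Consequently, $g(x_n)\le f(y_n)+\|x_n-y_n\|\le\epsilon$. □

## 3. Proofs of Theorems 1.1–1.3

**Proof of Theorem 1.1.** For $i\in\mathbb N$, let $\mathcal U_i$ consist of those $\mathbf A\in Y$ for which there are $n\in\mathbb N$ and $\delta>0$ such that $g(x_n)\le1/i$ for every $\delta$-trajectory $x_0,\dots,x_n$ of $\mathbf A$ in $S(i)$.

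If $\rho_s(\mathbf A,\mathbf C)\le\delta/2$, then each $(\delta/2)$-trajectory of $\mathbf C$ is a $\delta$-trajectory of $\mathbf A$. Hence $\mathcal U_i$ is open. It is dense by Lemma 2.3, applied with $m=i$, $\epsilon=1/i$ and $I=\mathbb N$.

Every stably minimizing element lies in all the sets $\mathcal U_i$. Conversely, let $\mathbf A\in\bigcap_i\mathcal U_i$ and $m,\epsilon>0$. Take $i\ge\max\{m,1/\epsilon\}$ and the corresponding $n$ and $\delta$. If $x_0,\dots,x_T$ is a $\delta$-trajectory in $S(m)$ with $T\ge n$, then $x_{T-n},\dots,x_T$ is a $\delta$-trajectory in $S(i)$. Therefore $g(x_T)\le\epsilon$, and $\mathbf A$ is stably minimizing. □

**Proof of Theorem 1.2.** Let $\mathcal V_i$ be the $\tau_w$-interior of the set of those $\mathbf C\in\mathfrak M$ for which there is $n\in\mathbb N$ such that
$$g(C_T\cdots C_1x)\le1/i\quad\text{for all } x\in S(i)\text{ and } n\le T\le in. \tag{3.1}$$

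Let $\mathbf A\in\mathfrak M$ and $\eta>0$. Take $n$ from Lemma 2.3 for $m=i$, $\epsilon=1/i$ and $\eta$. A finite subset of $\mathfrak A$ is uniformly equicontinuous, so the lemma applies with $I=\{1,\dots,in\}$ and yields $\mathbf B$ and $\delta$. Suppose that $\rho(C_t,B_t)\le\delta$ for $t\in I$. If $x\in S(i)$ and $n\le T\le in$, then the points $C_k\cdots C_1x$, $T-n\le k\le T$, form a $\delta$-trajectory of $\mathbf B$ in $S(i)$ with indices in $I$. Thus (3.1) holds, and $\mathbf B\in\mathcal V_i$. This shows that $\mathcal V_i$ is $\tau_s$-dense.

Put $\mathcal F=\bigcap_i\mathcal V_i$. For $\mathbf C\in\mathcal F$, let $n_i$ be a number as in (3.1), and set
$$J=\bigcup_{i=1}^\infty\{n_i,n_i+1,\dots,in_i\}.$$
The proportion of $\{1,\dots,in_i\}$ occupied by $J$ is at least $1-1/i$, so $J$ has upper density one. Each block in the union is finite, so (3.1) gives the first assertion. Under (C), it follows that $\sup_{x\in S(m)}f(C_T\cdots C_1x)\to0$ along $J$. This supremum is nonincreasing in $T$, which proves the second assertion. □

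**Proof of Theorem 1.3.** (a) By (1.1) and (W), $g(x_j)\to0$ implies $d(x_j,S(0))\to0$. The assertion now follows from the definition of a stably minimizing sequence.

(b) We claim that there is $\theta>0$ with the following property:

(iii) For each $c>0$ there are $y\in S(c)$ and $c'\in(0,c)$ such that $d(y,S(c'))>5\theta$.

Suppose not. Then for each $\epsilon>0$ there is $c(\epsilon)>0$ such that $d(y,S(c'))<\epsilon$ for all $y\in S(c(\epsilon))$ and all $c'>0$. Starting from any $u_0\in S(c(\epsilon))$, we can successively choose
$$u_j\in S(\min\{c(2^{-j}\epsilon),1/j\}),\qquad \|u_j-u_{j-1}\|<2^{1-j}\epsilon.$$
These points converge to a point within distance $2\epsilon$ of $u_0$, which is a minimizer by lower semicontinuity. Hence (W) holds, a contradiction.

By (iii), there are numbers $1=c_1>c_2>\dots>0$ and points $y_k\in S(c_k)$ such that
$$d(y_k,S(c_{k+1}))>5\theta. \tag{3.2}$$
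In particular, the points $y_k$ are at distance greater than $5\theta$ from each other and from every minimizer. Define
$$Ax=x+\sum_{k=1}^\infty\phi_k(x)(y_{k+1}-x),\qquad \phi_k(x)=\min\big\{1,\max\{0,2-\|x-y_k\|/\theta\}\big\}.$$
At each point at most one $\phi_k$ is nonzero, so $A$ maps $K$ into $K$. Since $\{y_k\}\subset S(1)$, the summands have a common Lipschitz constant by (2.1), and hence $A$ is Lipschitz. If $\phi_k(x)>0$, then (3.2) gives $f(x)>c_{k+1}\ge f(y_{k+1})$, so that $f(Ax)\le f(x)$. Thus $A\in\mathfrak A$.

We have $Ax=y_{k+1}$ whenever $\|x-y_k\|\le\theta$. If $\sup_t\rho(B_t,A)\le\theta$, induction therefore gives
$$\|B_T\cdots B_1y_1-y_{T+1}\|\le\theta,\qquad T\ge1.$$
This proves (b) with $y=y_1$.

(c) Condition (ii) means that $S(0)=\{x_*\}$ and (W) holds. Its sufficiency follows from (a) and Theorem 1.1. If (W) fails, then (b) provides a ball of nonconvergent elements. If there is a minimizer $q\ne x_*$, then the constant mapping $q$ belongs to $\mathfrak A$ and is the center of such a ball. □

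## 4. Proofs of Theorems 1.4–1.6

In this section $K$ and $f$ are bounded. We begin with a lemma which allows us to redirect a mapping at one point.

**Lemma 4.1.** *Let $B\in\mathfrak A$ and $\sigma>0$, and let $p,q\in K$ satisfy $f(q)<f(p)$. There is $C\in\mathfrak A$ such that*
$$Cp=q,\qquad \rho(B,C)\le\|Bp-q\|+\sigma,$$
*and $Cx=Bx$ whenever $f(x)\le f(q)$ or $\|x-p\|\ge\sigma$.*

**Proof.** Choose $s\in(0,\sigma)$ so that $f(x)>f(q)$ and $\|Bx-Bp\|\le\sigma$ for all $x\in K$ with $\|x-p\|<s$. Put $\phi(x)=\max\{0,1-\|x-p\|/s\}$. Then $Cx=(1-\phi(x))Bx+\phi(x)q$ has the required properties. □

Two observations will be used repeatedly. First, if $x_*$ is the only minimizer, then every element of $\mathfrak A$ fixes $x_*$. Second, if $L=\limsup_{x\to x_*}f(x)>0$, then the following property holds:

(iv) For each $b\in(0,L)$, every neighborhood of $x_*$ contains a point $p\in K$ with $f(p)=b$.

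Indeed, take $y$ close to $x_*$ with $f(y)>b$. On the segment $[x_*,y]$, the function $f$ is finite, convex and lower semicontinuous, hence continuous. It therefore takes the value $b$ there.

**Proof of Theorem 1.4.** Sufficiency is Theorem 1.3 of [6], and it also follows from Theorem 1.2. Suppose now that (i) or (ii) fails. For $\theta>0$ and $N\in\mathbb N$, let
$$\mathcal G_N=\{\mathbf B\in\mathfrak M:\ \|B_T\cdots B_1x-x_*\|>\theta\text{ for some } T>N\text{ and } x\in K\}.$$
These sets are $\tau_w$-open and decrease with $N$, and their intersection contains no convergent sequence. By Baire's theorem, it suffices to find $\theta$ and a nonempty $\tau$-open set in which every $\mathcal G_N$ is $\tau$-dense.

*Case 1: there is a minimizer $q\ne x_*$.* Put $\theta=\|q-x_*\|/3$. Each $\mathcal G_N$ contains all the sequences whose terms are eventually within distance $\theta$ of the constant mapping $q$. These sequences form a $\tau_w$-dense set with nonempty $\tau_s$-interior.

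In the remaining cases $x_*$ is the only minimizer, and we use the following construction. Let $\mathbf B\in\mathfrak M$ and $\eta>0$, and suppose that $p_0,\dots,p_T\in K$ satisfy
$$f(p_t)<f(p_{t-1}),\qquad \|p_t-x_*\|\le\eta,\qquad \|B_tp_{t-1}-x_*\|\le\eta\quad(1\le t\le T). \tag{4.1}$$
Applying Lemma 4.1 to $B_1,\dots,B_T$, we obtain $\mathbf C\in\mathfrak M$ with
$$\rho_s(\mathbf B,\mathbf C)\le3\eta,\qquad C_T\cdots C_1p_0=p_T,\qquad C_t=B_t\quad(t>T). \tag{4.2}$$

*Case 2: $S(0)=\{x_*\}$ and (ii) fails.* For $\tau_s$, apply Theorem 1.3(b). For $\tau_w$, choose $\theta>0$ such that
$$\inf\{f(q):\ q\in K,\ \|q-x_*\|>\theta\}=0.$$
Let $\mathbf B$, $\eta$ and $N$ be given. By convexity, $f$ increases strictly along any segment in $K$ issuing from $x_*$. On such a segment we can choose points different from $x_*$ which satisfy (4.1) with $T=N$. Let $\mathbf C$ be as in (4.2). Choose $q$ with $\|q-x_*\|>\theta$ and $f(q)<f(p_N)$, and use Lemma 4.1 to replace $C_{N+1}$ by a mapping which sends $p_N$ to $q$. The resulting sequence belongs to $\mathcal G_N$, and its first $N$ terms are within $3\eta$ of those of $\mathbf B$. Since the sets $\mathcal G_N$ decrease, all of them are $\tau_w$-dense.

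*Case 3: (ii) holds and (i) fails.* Put $c=L/3$, choose $q$ with $f(q)=c$, and set $\theta=\|q-x_*\|/3$ and $A_t=P_{c,q,1/t}$. The sequences $\mathbf B$ with $\rho(B_t,A_t)\le\theta$ for all large $t$ form a $\tau_w$-dense set with nonempty $\tau_s$-interior. It is enough to show that each such $\mathbf B$ lies in the $\tau_s$-closure of $\mathcal G_N$.

Given $\eta>0$, choose $p$ with $f(p)=L/2$ and $\|p-x_*\|\le\eta$. As $d(p,S(c))>0$, there is $T\ge N$ such that $A_{T+1}p=q$ and $\rho(B_{T+1},A_{T+1})\le\theta$. Put $p_T=p$. By (iv) and the continuity of $B_1,\dots,B_T$ at $x_*$, there are points $p_0,\dots,p_{T-1}$, with values of $f$ in $(L/2,L)$, for which (4.1) holds. The sequence $\mathbf C$ in (4.2) satisfies
$$\|C_{T+1}\cdots C_1p_0-x_*\|=\|B_{T+1}p-x_*\|\ge2\theta.$$
Hence $\mathbf C\in\mathcal G_N$. □

**Lemma 4.2.** *Under the assumptions of Theorem 1.5, let $B\in\mathfrak A$ and $0<f(p)<L$. There are $C\in\mathfrak A$ and points $p_j\to x_*$ such that*
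$$\rho(B,C)\le2\|p-x_*\|,\qquad C=B\ \text{ on } S(f(p)),$$
$$p_0=p,\qquad f(p_j)<L,\qquad Cp_j=p_{j-1}\quad(j\ge1).$$

**Proof.** Put $s=\|p-x_*\|$, $s_j=2^{-j}s/3$ and $C_0=B$. Given $C_{j-1}$ and $p_{j-1}$, use (iv) to choose $p_j$ with
$$f(p_{j-1})<f(p_j)<L,\qquad \|p_j-x_*\|\le s_j,\qquad \|C_{j-1}p_j-x_*\|\le s_j.$$
Lemma 4.1 gives $C_j\in\mathfrak A$ which sends $p_j$ to $p_{j-1}$, agrees with $C_{j-1}$ on $S(f(p_{j-1}))$, and satisfies
$$\rho(C_j,C_{j-1})\le\|p_{j-1}-x_*\|+2s_j.$$
The sum of these distances is at most $s+3\sum_{j\ge1}s_j=2s$, so $\{C_j\}$ converges to some $C\in\mathfrak A$. No step changes the mapping on $S(f(p))$, and no step after the $j$th changes it at $p_j$. Thus $C$ has the required properties. □

**Proof of Theorem 1.5.** (a) Let $n\in\mathbb N$ and $b\in(0,L)$. The set of those $A\in\mathfrak A$ with $f(A^nx)>b$ for some $x$ is open, by Lemma 2.1 and the lower semicontinuity of $f$. To see that it is dense, apply Lemma 4.2 with $p$ close to $x_*$ and $b<f(p)<L$, and note that $C^np_n=p$. It remains to intersect these sets over all $n$ and all rational $b\in(0,L)$.

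(b) We use a Baire category argument which is standard in the theory of porous sets (see [9]). Fix $\theta>0$ such that some point with $f<L$ is at distance greater than $\theta$ from $x_*$. Say that $p$ *escapes* under $A$ if $f(p)<L$ and $\|A^kp-x_*\|>\theta$ for some $k\ge0$. Let $Z_0$ consist of those $A\in\mathfrak A$ which have escaping points arbitrarily close to $x_*$, and let $Z$ be its closure.

An escaping point $p$ differs from $x_*$, and its orbit stays in $S(f(p))$. Lemma 4.2 therefore yields the following property:

(v) If $p$ escapes under $B$, then $\rho(B,C)\le2\|p-x_*\|$ for some $C\in Z_0$.

Taking $B$ to be the identity, we see that $Z_0\ne\emptyset$. If $A\in Z_0$ and $n\in\mathbb N$, then points sufficiently close to $x_*$ need more than $n$ steps to escape. Hence $\sup_x\|A^nx-x_*\|\ge\theta$. By Lemma 2.1 this inequality extends to $Z$, so $Z$ contains no convergent mapping.

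Suppose that $Z$ is covered by countably many uniformly nowhere dense sets. Their closures are also uniformly nowhere dense. By Baire's theorem, one of these closures, say $E$, contains
$$\{C\in Z:\ \rho(A,C)\le5\eta\}$$
for some $A\in Z_0$ and $\eta>0$. Choose $q$ and $k$ with
$$f(q)<L,\qquad \|q-x_*\|\le\eta,\qquad \|A^kq-x_*\|>\theta.$$
None of the points $q,Aq,\dots,A^kq$ equals $x_*$. By Lemma 2.1, there is $\beta\in(0,\eta)$ with the following property:

(vi) If $0\le j\le k$, $x_0,\dots,x_j$ is a $\beta$-trajectory of $A$, and $\|x_0-q\|\le\beta$, then $\|x_j-x_*\|>\beta$. If $j=k$, then also $\|x_k-x_*\|>\theta$.

Let $s\in(0,\beta/2)$ be arbitrary. By (iv), there is $p$ with
$$f(q)<f(p)<L,\qquad \|p-x_*\|\le s,\qquad \|Ap-x_*\|\le\eta.$$
Lemma 4.1 with $\sigma=s$ gives $A'\in\mathfrak A$ such that $A'p=q$, $\rho(A,A')\le3\eta$, and $A'x=Ax$ whenever $\|x-x_*\|>\beta$.

Let $B\in\mathfrak A$ satisfy $\rho(A',B)\le\beta$, and put $x_j=B^{j+1}p$. Then $\|x_0-q\|\le\beta$. If $j<k$ and $x_0,\dots,x_j$ is a $\beta$-trajectory of $A$, then (vi) gives $A'x_j=Ax_j$, and so $\|x_{j+1}-Ax_j\|\le\beta$. By induction and (vi), $p$ escapes under $B$. By (v), there is $C\in Z_0$ with $\rho(B,C)\le2s$. Since $\rho(A,C)\le3\eta+\beta+2s\le5\eta$, we have $C\in E$.

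Thus every point of the ball of radius $\beta$ about $A'$ is within distance $2s$ of $E$. As $\beta$ is fixed and $s$ is arbitrarily small, $E$ is not uniformly nowhere dense. This contradiction proves (b). □

**Proof of Theorem 1.6.** Put $M=\sup_Kf$ and $D=1+\operatorname{diam}K$. For $\epsilon>0$, let $E_\epsilon$ be the complement in $Y$ of the set of sequences all of whose sufficiently long random products map $K$ into $S(\epsilon)$. It suffices to show that $E_\epsilon$ is porous.

By (C), there is $c\in(0,\epsilon/2)$ such that $g(x)\le2c$ implies $f(x)\le\epsilon$. Take $y\in S(c/2)$ and a ball $U\subset K$. For small $\lambda>0$, convexity gives $(1-\lambda)y+\lambda U\subset S(c)$. Hence $S(c)$ contains a closed ball of $X$ with some center $z$ and radius $\kappa\in(0,1]$. Put $P=P_{c,z,c}$. If $f(x)>\epsilon$, then
$$2c<g(x)\le c+d(x,S(c)),$$
and therefore $Px=z$.

Given $\mathbf A\in Y$ and $\beta\in(0,1]$, set $\gamma=\beta/(2D)$ and $B_t=(1-\gamma)A_t+\gamma P$. Then $\mathbf B\in Y$, and the ball of radius $\gamma\kappa$ about $\mathbf B$ lies in the ball of radius $\beta$ about $\mathbf A$. Let $\mathbf C$ belong to the smaller ball. If $f(x)>\epsilon$ and $t\ge1$, then $C_tx=(1-\gamma)A_tx+\gamma w$ for some $w\in X$ with $\|w-z\|\le\kappa$. Thus $w\in S(c)$, and
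$$f(C_tx)\le(1-\gamma)f(x)+\gamma c\le f(x)-\gamma\epsilon/2.$$
Since $S(\epsilon)$ is invariant, every product of more than $2M/(\gamma\epsilon)$ terms of $\mathbf C$ maps $K$ into $S(\epsilon)$. Hence $\mathbf C\notin E_\epsilon$, and $E_\epsilon$ is porous with $\alpha=\kappa/(2D)$. □

## 5. Examples

**Example 5.1.** *Theorem 1.1 can fail if the sublevel sets are unbounded.* In the plane with the maximum norm, let
$$K=\{(u,v):v\ge1\},\qquad f(u,v)=u^2/v,\qquad A(u,v)=(2u,4v).$$
Then $f$ is convex and $A\in\mathfrak A$. If $\rho(A,B)\le1$ and $(u_n,v_n)=B^n(3,1)$, induction gives $u_n\ge2^{n+1}+1$ and $v_n\le2\cdot4^n-1$. Hence $f\ge2$ at every point of $K$ within distance $1$ of $(u_n,v_n)$. It follows that $g(u_n,v_n)\ge1$ for all $n$.

**Example 5.2.** *Theorem 1.6 can fail if $K$ has empty interior, even when $K$ is compact, $f$ is continuous and affine, and (i) and (ii) hold.* Let
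$$K=\{x\in c_0:\ 0\le x_n\le4^{-n},\ n\ge1\},\qquad f(x)=\sum_{n=1}^\infty2^nx_n,\qquad x_*=0.$$
Write $e_n$ for the unit vectors and $\pi_N$ for the projection onto the first $N$ coordinates. Put
$$F=\{x\in K:f(x)=1/4\},\qquad Z=\{A\in\mathfrak A:A(F)\subset F\}.$$
The set $Z$ is closed, contains the identity, and contains no convergent mapping. We show that it is not $\sigma$-porous.

Let $B\in\mathfrak A$, and let $Q:K\to K$ be continuous with $f(Qx)>1/4$ on $F$. On the relatively open neighborhood $\{x:f(Qx)>f(x)\}$ of $F$, define
$$\lambda(x)=\frac{f(x)-f(Bx)}{f(Qx)-f(Bx)}\in[0,1).$$
Take a continuous $\phi:K\to[0,1]$ which equals $1$ on $F$ and has support in this neighborhood. Extend $\phi\lambda$ by zero and set $Cx=Bx+\phi(x)\lambda(x)(Qx-Bx)$. Then
$$f(Cx)=f(Bx)+\phi(x)(f(x)-f(Bx)),$$
so $C\in Z$. Shrinking the support of $\phi$, we obtain
$$\operatorname{dist}(B,Z)\le\max_{x\in F}\lambda(x)\|Qx-Bx\|. \tag{5.1}$$

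First apply this construction to $B=\pi_NA$, where $A\in Z$, and $Q\equiv e_1/4$. Then $\lambda\le2^{2-N}$ on $F$, and the resulting mappings $C$ take their values in $\pi_N(K)$. Letting $N\to\infty$, we see that the mappings $A\in Z$ which satisfy $\pi_NA=A$ for some $N$ are dense in $Z$.

Now fix such $A$ and $N$. Let $M>N$ and $\beta=2^{-M-N-1}$, and let $B\in\mathfrak A$ satisfy $\rho(A,B)\le\beta$. Put $Qx=\pi_MBx+\sum_{n>M}4^{-n}e_n$. For $x\in F$,
$$f(Qx)\ge f(\pi_NBx)+2^{-M}>\tfrac14-2^{N+1}\beta+2^{-M}=\tfrac14.$$
By (5.1), $\operatorname{dist}(B,Z)<4^{-M}=4^{N+1}\beta^2$. Since $M$ is arbitrarily large, no nonempty relatively open subset of $Z$ is porous in $\mathfrak A$. Closures of porous sets are porous, so Baire's theorem shows that $Z$ is not $\sigma$-porous.
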